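# The Phase Transition and Scaling Law of Covariance-Based Activity Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of $s$ active users out of $N$ from the covariance of a superposition of random pilots of length $L$. The best guarantee known to us requires $s\lesssim L^2/\log^2(eN/L^2)$. We determine the exact threshold for identifying a given active set whenever $\log N=o(L)$. It is the Donoho–Tanner threshold for $L^2$ Gaussian measurements, and is asymptotic to $L^2/(2\log(N/L^2))$ when $N\gg L^2$. We also prove that recovery is uniform and stable up to a constant fraction of this threshold. Parts of the proofs resemble techniques for separating a low-rank matrix from one that is sparse in a known dictionary.

## 1. Introduction

Second-order statistics can reveal many more sources than there are sensors. We consider a covariance matrix of the form

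$$\Sigma=\mathcal A(\gamma)+\sigma^2I,\qquad \mathcal A(\gamma):=\sum_{j=1}^N\gamma_j\,a_ja_j^*. \tag{1}$$

The pilots $a_j\in\mathbb C^L$ and the noise level $\sigma$ are known, and $\gamma\ge0$ is unknown with $s$ non-zeros. We ask how large $s$ can be when the pilots are random.

This model underlies correlation-aware support recovery [1] and activity detection in massive MIMO systems [2, 3]. Fengler, Haghighatshoar, Jung and Caire [2] proved stable recovery for $s\le cL^2/\log^2(eN/L^2)$, through a restricted isometry property (RIP). Chen, Sohrabi, Liu and Yu [3] characterized the consistency of maximum likelihood by an identifiability condition, and located its phase transition numerically. For $N\asymp L^2$, Luo, Ma, Xu and Wang [4] predicted the transition curve using a semi-random surrogate for $\mathcal A$. To our knowledge, the curve has not been proved for the actual model, and it has remained open whether the squared logarithm is needed. Universality theorems for matrices with independent entries [5] do not apply.

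Our approach shares a projection step and a least-squares certificate with the dictionary-based robust PCA of Rambhatla, Li and Haupt [6], which builds on [7]. They project the dictionary away from a low-rank component, form a least-squares certificate from the rows of a Kronecker product, and control its spectral norm through frame bounds. Model (1) has no low-rank nuisance. However, its departures from Gaussian behaviour turn out to be low-rank matrices, which can be treated as such a nuisance.

This gives two results. First, we prove that the phase transition is the Gaussian one of Donoho and Tanner [8], for proportional and for much larger dictionaries. Second, we reduce the squared logarithm in the uniform, stable guarantee to a single logarithm, which is optimal.

Related certificates are used for ellipsoid fitting [9]. Our Gaussian comparison follows Montanari and Saeed [10], whose method was applied to spectrally bounded matrices in [11]. For the converse we must also exclude certificates with large eigenvalues.

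Section 2 sets up the problem. Section 3 states and proves the results, Section 4 evaluates the threshold, and Section 5 lists what remains open.

## 2. Problem Formulation

Let $g_j\sim\mathcal{CN}(0,I_L)$ be independent, and let $a_j=g_j/\|g_j\|_2$. Call $S\subseteq[N]$ *identifiable* if

$$\mathcal A(h)=0\ \text{ and }\ h_{S^c}\ge0\quad\Longrightarrow\quad h=0 .$$

Equivalently, a vector $\gamma\ge0$ with support $S$ is the only nonnegative solution of (1). Subsets of identifiable sets are identifiable. Rescaling the pilots has no effect, so Gaussian pilots are covered too.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. Let $\mathbb H$ be the space of traceless Hermitian matrices, of real dimension $n=L^2-1$. Put

$$\phi_j=a_ja_j^*-I/L,\qquad \xi_j=\sqrt{L(L+1)}\,\phi_j,\qquad \mathcal B(x)=\sum_jx_j\phi_j .$$

The $\xi_j$ are isotropic in $\mathbb H$. Jensen's inequality in the variable $\|g\|_2^2$ gives $\mathbb E e^{La^*Za}\le\mathbb Ee^{g^*Zg}=\det(I-Z)^{-1}$ for $Z\prec I$. In particular,

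$$\mathbb E e^{La^*Za}\le\exp\frac{\|Z\|_F^2}{2(1-\|Z\|)}\qquad(Z\in\mathbb H,\ \|Z\|<1). \tag{2}$$

Thus the marginals of $\xi_j$ are uniformly subexponential.

The RIP cannot remove the squared logarithm. If $s,\,N/s\to\infty$ and $\log N=o(L)$, some $s$ pilots have $|a_{j1}|^2\ge\log(N/s)/(2L)$ with high probability. The sum of their $\phi_j$ then has an entry of order at least $s\log(N/s)/L$. This is much larger than $\sqrt s$ once $s\gg L^2/\log^2(N/s)$. Such a rank-one spike is the kind of component we will separate off.

We use Gordon's comparison in the following form [12]. Let $G,w,w'$ have independent standard normal entries, let $u,v$ range over compact sets, and let $b$ be continuous. Then

$$\mathbb P\Big(\min_u\max_v\,[v^\top Gu+b(u,v)]<x\Big)\le2\,\mathbb P\Big(\min_u\max_v\,[\|u\|_2\langle w,v\rangle+\|v\|_2\langle w',u\rangle+b(u,v)]\le x\Big). \tag{3}$$

## 3. Main Result

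**Definition D.1.** For a standard normal variable $w$ and $\kappa\in[0,1]$, let

$$\psi(\kappa):=\inf_{t\in\mathbb R}\big\{\kappa(1+t^2)+(1-\kappa)\,\mathbb E(w-t)_+^2\big\}.$$

For $N\ge L^2$, set $s_*:=N\psi^{-1}(L^2/N)$ and $\ell:=\log(eN/L^2)$.

The function $\psi$ is concave, and $\kappa\le\psi(\kappa)\le(1+\kappa)/2$. Normal tail estimates give $\psi(\kappa)\sim2\kappa\log(1/\kappa)$ as $\kappa\to0$. Hence $\psi$ is an increasing bijection of $[0,1]$, we have $s_*\le L^2$, and

$$s_*\sim\frac{L^2}{2\ell}\qquad\text{when }N/L^2\to\infty .$$

**Assumption A.1.** $L\to\infty$, $N\ge L^2$ and $\log N=o(L)$.

**Assumption A.2.** $L\le s\le N$ and $L^2\ge C_0\,s\log(eN/s)$, for a sufficiently large absolute constant $C_0$.

**Theorem 1.** *Assume A.1, fix $\varepsilon\in(0,1)$, and let $S$ be chosen independently of the pilots.*

- *If $|S|\le(1-\varepsilon)s_*$, then $S$ is identifiable with probability tending to one.*
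- *If $|S|\ge(1+\varepsilon)s_*$, then $S$ is identifiable with probability tending to zero.*

**Theorem 2.** *Assume A.2. With probability at least $1-Ce^{-cL}$, all nonnegative $\gamma,\hat\gamma\in\mathbb R^N$ satisfy*

$$\|\hat\gamma-\gamma\|_1\le4\,e_s(\gamma)+C\sqrt{s/L}\;\|\mathcal A(\hat\gamma)-\mathcal A(\gamma)\|_* . \tag{4}$$

*Here $e_s(\gamma)$ is the $\ell_1$ distance from $\gamma$ to the $s$-sparse vectors, and $c,C$ are absolute constants.*

For $N\le L^2$, the matrices $a_ja_j^*$ are almost surely linearly independent, so every set is identifiable. Some upper limit on $N$ is needed in Theorem 1, because fewer than $L$ active pilots can always be recognized from their span.

Suppose that $\Sigma$ is observed with error $D$. By (4), nonnegative least squares has $\ell_1$ error at most $4e_s(\gamma)+C\sqrt s\,\|D\|_F$. For the sample covariance of $m$ Gaussian snapshots, $\mathbb E\|D\|_F^2=(\operatorname{tr}\Sigma)^2/m$. This extends the $\ell_1$ guarantee of [2] to $s\asymp L^2/\ell$.

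No choice of pilots improves this order, by the usual volume argument. There are at least $(N/4s)^{s/2}$ probability vectors that are $s$-sparse and at mutual $\ell_1$ distance at least one [13, Lemma 10.12]. Let $\mathcal K=\mathcal A\{x\ge0:\|x\|_1\le1\}$. If a decoder has noiseless error at most $4e_s$, the corresponding sets $\mathcal A(\gamma)+\mathcal K/11$ are disjoint subsets of $(12/11)\mathcal K$. Therefore $(N/4s)^{s/2}\le12^{L^2}$.

### 3.1. Dual certificates

Sections 3.1–3.3 prove Theorem 1. By passing to subsequences, we may assume $L^2/N\to\delta\in[0,1]$. By monotonicity, we may take $\varepsilon$ small and $s=|S|$ equal to $\lfloor(1-\varepsilon)s_*\rfloor$ or $\lceil(1+\varepsilon)s_*\rceil$. Constants may depend on $\varepsilon$ and $\delta$. We write "whp" for "with probability tending to one", and random $o(\cdot)$ and $O(\cdot)$ terms are meant in probability.

**Lemma 3 (projected dictionary).** *Let $E\subseteq\mathbb H$ be a subspace of dimension $d\ge\varepsilon n/2$, independent of $M$ given pilots. Let $k\le\min(M,d)$ tend to infinity. Whp, the corresponding vectors $P_E\xi_j/\sqrt d$ have restricted isometry constant of order $k$ at most*

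$$C\sqrt{k/d}\,\log\!\Big(\frac{eM}{k}\sqrt{d/k}\Big)+o(1).$$

*Proof.* For independent vectors $X_j\in\mathbb R^d$ with uniformly subexponential marginals, [14, Section 3] proves this bound with any $\vartheta\in(0,1)$ in place of $o(1)$. The failure probability is at most $Ce^{-c\sqrt k}+2\mathbb P(\max_j|\|X_j\|_2^2/d-1|\ge\vartheta)$.

Here $\|P_E\xi_j\|_F/\sqrt d$ has mean square one and is an $O(1)$-Lipschitz function of $a_j$. By concentration on the sphere, these norms are all $1+O(\sqrt{\log N/L})$. ∎

Take $k=\lfloor c_1L^2/\ell^2\rfloor$ with $c_1$ small, so that the constant in Lemma 3 is at most $1/2$. Sort the entries of a vector $h$ by magnitude and cut them into blocks of size $k$. The $\ell_2$ norms of the blocks after the first sum to at most $\|h\|_1/\sqrt k$. This gives, whp,

$$\sum_jh_jP_E\xi_j=0\ \Longrightarrow\ \|h\|_2\le C\frac{\ell}{L}\|h\|_1. \tag{5}$$

With $E=\mathbb H$ it also gives, for all $h$,

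$$\Big\|\sum_jh_j\xi_j\Big\|_F\le C\big(L\|h\|_2+\ell\|h\|_1\big). \tag{6}$$

Let $f_j(x)=x^2$ for $j\in S$, and $f_j(x)=x_+^2$ for $j\notin S$.

**Lemma 4 (certificates).**

*(a) If $S$ is identifiable, there is a Hermitian $Q$ with $a_j^*Qa_j=0$ on $S$ and $a_j^*Qa_j>0$ off $S$.*

*(b) Let $s=\lfloor(1-\varepsilon)s_*\rfloor$. Whp, $S$ is identifiable provided that some $Z\in\mathbb H$, $t\in\mathbb R$ and $\eta>0$ satisfy*

$$\sum_jf_j(\langle\xi_j,Z\rangle-t_j)\le c\,\eta^2L^2/\ell^2,\qquad t_j:=t-\eta\mathbf 1_{j\notin S}. \tag{7}$$

*Proof.* (a) Project the matrices $a_ja_j^*$, $j\notin S$, orthogonally to those with $j\in S$. The convex hull of the projections misses the origin. Take $Q$ to be its point nearest to the origin.

(b) Split $S$ into a bounded number of nearly equal blocks $T$, each of size at most $c_2n$ with $c_2$ small. Apply Lemma 3 with $M=k=|T|$ and $E=\{\xi_j:j\in S\setminus T\}^\perp$. This gives $\|\sum_{S}h_j\xi_j\|_F\ge cL\|h_T\|_2$ for each block, and hence the lower frame bound

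$$\Big\|\sum_{j\in S}h_j\xi_j\Big\|_F\ge cL\|h_S\|_2 .$$

Let $\mathcal A(h)=0$ and $h_{S^c}\ge0$. Then $\sum_jh_j=0$ and $\sum_jh_j\xi_j=0$. Apply (5) to $h_{S^c}$, with $E=\{\xi_j:j\in S\}^\perp$. Combining the result with (6) and the frame bound yields

$$\|h\|_2\le C(\ell/L)\|h_{S^c}\|_1 .$$

By Cauchy–Schwarz and (7),

$$0=\sum_jh_j(\langle\xi_j,Z\rangle-t)\le\sqrt c\,\eta\,(L/\ell)\|h\|_2-\eta\|h_{S^c}\|_1 .$$

For small $c$ this forces $h_{S^c}=0$, and then $h=0$. ∎

### 3.2. Large dictionaries: $\delta=0$

Put $\theta=L^2/s$. Both $\theta$ and $s/L$ tend to infinity. Let $K=(\langle\phi_i,\phi_j\rangle)_{i,j\in S}$. Lemma 3 with $M=k=s$, and the usual sample covariance bound for sub-Gaussian vectors, give

$$\|K-I\|=o(1),\qquad\|\mathcal B(\mathbf 1_S)\|=O(\sqrt{s/L})=o(s/L). \tag{8}$$

**Below the threshold.** Here $\theta\sim2\ell/(1-\varepsilon)$. We use the least-squares certificate

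$$Z=\mathcal B(K^{-1}\mathbf 1_S).$$

It satisfies $a_j^*Za_j=1$ on $S$ and $\|Z\|_F^2=(1+o(1))s$. As in [6], we also need to bound its spectral norm.

**Lemma 5.** $\|Z\|=o(s/L)$.

*Proof.* Let $e=K\mathbf 1-\mathbf 1$, so that

$$e_j=-\frac1L+\sum_{i\in S\setminus\{j\}}\Big(|a_i^*a_j|^2-\frac1L\Big).$$

Given $a_j$, the summands are independent and centered, with fourth moments $O(L^{-4})$. Thus $\mathbb Ee_j^4\le C\theta^{-2}$, and $\|e\|_2=O(s/L)$. The entries of $e$ exceeding $\theta^{-1/4}$ in magnitude have expected squared norm at most $Cs\theta^{-3/2}=o(s^2/L^2)$.

Since $K^{-1}\mathbf 1=\mathbf 1-e+(I-K^{-1})e$, we can write

$$K^{-1}\mathbf 1=\mathbf 1+u+v,\qquad\|u\|_\infty\le\theta^{-1/4},\quad\|v\|_2=o(s/L).$$

Now $\|\mathcal B(u)\|\le\|u\|_\infty(\|\mathcal A(\mathbf 1_S)\|+s/L)$, and $\|\mathcal B(v)\|_F\le2\|v\|_2$ whp. The claim follows from (8). ∎

The matrix $Z$ is independent of the inactive pilots. Condition on it and apply (2) to $(L/s)Z$:

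$$\mathbb E\exp(\theta a^*Za)\le\exp\big((1+o(1))\theta/2\big).$$

Take $\eta=\varepsilon/4$. Since $x_+^2\le e^{\theta x}$,

$$\mathbb E\sum_{j\notin S}(a_j^*Za_j-1+\eta)_+^2\le Ne^{-\theta(1/2-\eta-o(1))}\le L^2e^{-\varepsilon\ell/3}=o(L^2/\ell^2).$$

So (7) holds whp for $Z/\sqrt{L(L+1)}$ and $t=1$, and $S$ is identifiable.

**Above the threshold.** Here $\theta\sim2\ell/(1+\varepsilon)$. Condition on the active pilots, and put

$$R=(L/s)\mathcal A(\mathbf 1_S)=I+\Delta .$$

By (8), the matrix $\Delta\in\mathbb H$ has $\|\Delta\|=o(1)$ and $\|\Delta\|_F^2=(1+o(1))\theta$. Hence $-\log\det R=(1+o(1))\theta/2$.

Let $Q$ be any Hermitian matrix with $a_j^*Qa_j=0$ on $S$, so that $\operatorname{tr}(QR)=0$. Under the tilted law $g\sim\mathcal{CN}(0,R)$, the variable $Y=g^*Qg$ is a centered combination of independent exponentials. Thus $\mathbb EY^4\le9(\mathbb EY^2)^2$. The standard bound $\mathbb P(Y\le0)\ge(\mathbb EY^2)^2/(4\mathbb EY^4)$ shows that $Y\le0$ has tilted probability at least $1/36$.

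The log-likelihood ratio of the tilted law to $\mathcal{CN}(0,I)$ is $-\log\det R+g^*(I-R^{-1})g$. Under the tilted law, the second term has mean zero and variance $\|\Delta\|_F^2$. It exceeds $9\|\Delta\|_F$ with probability at most $1/81$. For a fresh pilot we therefore have, uniformly in $Q$,

$$\mathbb P(a^*Qa\le0)\ge\Big(\frac1{36}-\frac1{81}\Big)e^{-9\|\Delta\|_F}\det R\ \ge\ p:=e^{-(1-\varepsilon/3)\ell}.$$

The sets $\{a:a^*Qa\le0\}$ have VC dimension at most $L^2$. By the $\epsilon$-net theorem [15], a sample of size at least $CL^2p^{-1}\log(2/p)$ whp meets every such set of measure at least $p$. The number $N-s\asymp L^2e^\ell$ of inactive pilots is larger than this. So whp the certificate of Lemma 4(a) does not exist.

### 3.3. Proportional dictionaries: $\delta>0$

Here $s/N\to\kappa\in(0,1)$. We have $\psi(\kappa)<\delta$ below the threshold and $\psi(\kappa)>\delta$ above it. The second case does not arise when $\delta=1$.

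Let $\zeta_j=g_jg_j^*-I$. For $Z\in\mathbb H$ we have $\langle\zeta_j,Z\rangle=\alpha_j\langle\xi_j,Z\rangle$, where $\alpha_j=\|g_j\|_2^2/\sqrt{L(L+1)}$ and $\max_j|\alpha_j-1|=o(1)$. Use (6) on $\mathbb H$, and the law of large numbers in the direction $I$. Whp,

$$\sum_j\langle\zeta_j,Z\rangle^2\le CN\|Z\|_F^2\qquad\text{for all Hermitian }Z. \tag{9}$$

The next lemma replaces the spectrally flat part of a certificate by its Gaussian counterpart, and leaves a low-rank part alone.

**Lemma 6.** *Fix an orthogonal projection $P$, a Hermitian $X=PXP$ with $\|X\|_F\le1$, and bounded numbers $t_j$. Let $\mathcal N$ be a set of $e^{O(N)}$ Hermitian matrices $W$ with $PW=0$, $\|W\|_F\le1$ and $\|W\|\le L^{-1/4}$. Put*

$$F=\min_{W\in\mathcal N}\sum_jf_j\big(\langle\zeta_j,X\rangle+\langle\zeta_j,W\rangle-t_j\big).$$

*Define $F'$ by replacing $\langle\zeta_j,W\rangle$ with $\langle G_j,W\rangle$, where the $G_j$ are independent standard Gaussian vectors in the space of Hermitian matrices. Then, uniformly in these choices,*

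$$\mathbb EF-\mathbb EF'=o(N),\qquad\mathbb P(F<\mathbb EF-uN)\le e^{-cu^2N}\quad(u>0).$$

*Proof.* The variable $y_j=\langle\zeta_j,X\rangle$ depends only on $Pg_j$, so it is independent of $(\langle\zeta_j,W\rangle)_{W\in\mathcal N}$. All these variables have bounded fourth moments.

Diagonalizing $W$ gives, when $\|W\|\le1/2$,

$$\log\mathbb Ee^{i\langle\zeta_j,W\rangle}=-\tfrac12\|W\|_F^2+O(\|W\|\,\|W\|_F^2).$$

Apply this to linear combinations of $W_1,\dots,W_k\in\mathcal N$, with $k$ fixed. By Lévy's theorem, the bounded-Lipschitz distance between the laws of $(\langle\zeta_j,W_i\rangle)_{i\le k}$ and $(\langle G_j,W_i\rangle)_{i\le k}$ tends to zero uniformly.

Replace each minimum by the soft minimum $-\beta^{-1}\log\sum_We^{-\beta(\cdot)}$, at a cost of $O(N/\beta)$. Then make the Gaussian replacements one index at a time. Step $j$ changes the expectation by $\beta^{-1}(\mathbb E\log V-\mathbb E\log V')$, where

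$$V=\int e^{-\beta f_j(y_j+\langle\zeta_j,W\rangle-t_j)}\,d\mu(W)\in(0,1].$$

Here $V'$ is the Gaussian analogue, and the probability measure $\mu$ depends only on the other indices.

By the preceding paragraph, $\mathbb EV^k-\mathbb EV'^k\to0$ for every $k$, uniformly in $\mu$. By Jensen's inequality, $\mathbb E\log^2V$ and $\mathbb E\log^2V'$ are at most $C\beta^2$. So replacing $\log v$ by $\max(\log v,-B)$ costs at most $C\beta^2/B$, and the latter function is a uniform limit of polynomials on $[0,1]$. Each step therefore contributes $o(1)$. Letting $\beta\to\infty$ proves the first claim.

For the second claim, let $F^{(j)}$ be the value after resampling $g_j$. Evaluating at the old minimizer shows that

$$\sum_j\mathbb E\big[(F^{(j)}-F)_+^2\,\big|\,g_1,\dots,g_N\big]\le CN.$$

An almost sure bound $v$ on this sum implies $\mathbb P(F<\mathbb EF-x)\le e^{-x^2/4v}$, by [16, Corollary 3]. ∎

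**Below the threshold.** Choose $t\in\mathbb R$ and $\eta>0$ such that

$$\psi':=\kappa(1+t^2)+(1-\kappa)\mathbb E(w-t+\eta)_+^2<\delta,$$

and let $\mathbf t=(t_j)$ be as in (7). We claim that whp some $W\in\mathbb H$ with $\|W\|_F\le1$ satisfies $\langle G_j,W\rangle=t_j$ on $S$ and $\langle G_j,W\rangle\le t_j$ off $S$.

Otherwise, separation gives a unit vector $h$ with $h_{S^c}\ge0$ and

$$\Big\|\sum_jh_jP_{\mathbb H}G_j\Big\|_F+\langle h,\mathbf t\rangle<0 .$$

Apply (3), with $u=h$ and with $v$ in the unit sphere of $\mathbb H$. The comparison value is

$$\|w\|_2-\Big(\sum_jf_j(-w_j'-t_j)\Big)^{1/2}=\sqrt N\big(\sqrt\delta-\sqrt{\psi'}+o(1)\big)>0 .$$

This proves the claim.

The solution $W$ of least norm has a law invariant under rotations of $\mathbb H$, so $\|W\|=O(L^{-1/2})$. Fix $\omega>0$. Let $\mathcal N$ be an $\omega$-net of $\{W\in\mathbb H:\|W\|_F\le1,\ \|W\|\le L^{-1/4}\}$ that contains $0$, and take $P=X=0$. Then $F'\le C\omega^2N$ whp, and $F'\le CN$ always. Lemma 6 gives $\mathbb EF\le(C\omega^2+o(1))N$.

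Since $\omega$ is arbitrary, some $Z$ in the unit ball of $\mathbb H$ has $\sum_jf_j(\langle\zeta_j,Z\rangle-t_j)=o(N)$. By (9) and the estimate on $\alpha_j$, the same holds with $\xi_j$ in place of $\zeta_j$. As $\ell$ is bounded, (7) follows.

**Above the threshold.** Suppose that (9) holds and $S$ is identifiable. Take $Q$ from Lemma 4(a), and set $Z=-Q/\|Q\|_F$ and $t=-\operatorname{tr}Z$. Then

$$\sum_jf_j(\langle\zeta_j,Z\rangle-t)=0 .$$

Moreover $|t|\le C$, because $st^2\le CN$ by (9).

Write $Z=X+W$, where $X$ keeps the $r=\lceil\sqrt L\rceil$ eigenvalues of largest magnitude. Let $P$ project onto their eigenvectors. Then $PW=0$ and $\|W\|\le L^{-1/4}$.

Consider all triples $(P,X,t)$ with $\operatorname{rank}P=r$, $X=PXP$, $\|X\|_F\le1$ and $|t|\le C$. They have a Frobenius $\omega$-net of size $e^{O(Lr\log L)}=e^{o(N)}$. For each triple in this net, let $\mathcal N$ be an $\omega$-net of

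$$\big\{W:\ PW=0,\ \|W\|\le L^{-1/4},\ \|W\|_F\le1,\ \|X\|_F^2+\|W\|_F^2\ge\tfrac12\big\}.$$

Move our triple to the net, compress $W$ to the kernel of the new projection, and move the result to $\mathcal N$. For small $\omega$ this is possible, and it changes $Z$ by at most $4\omega$ in Frobenius norm. By (9), some triple of the net has

$$F\le C\omega^2N, \tag{10}$$

where $t_j=t$ and $C$ does not depend on $\omega$.

Now fix a triple, and let $y_j=\langle\zeta_j,X\rangle$. The quantity $(\sum_jf_j(x_j))^{1/2}$ is the maximum of $\langle h,x\rangle$ over unit vectors $h$ with $h_{S^c}\ge0$. So (3) applies to $\sqrt{F'}$, conditionally on $y$. The comparison value is at least

$$\min_\tau\Big[\Big(\sum_jf_j(\tau w_j+y_j-t)\Big)^{1/2}-\tau\|w'\|_2\Big],$$

where $\tau\in[0,1]$ and $\tau^2+\|X\|_F^2\ge1/2$. Here $\|w'\|_2\le(1+o(1))\sqrt{\delta N}$.

The $y_j$ are centered, with variance $\|X\|_F^2$. By Jensen's inequality,

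$$\kappa\,\mathbb E(\tau w_j+y_j-t)^2+(1-\kappa)\,\mathbb E(\tau w_j+y_j-t)_+^2\ge\tau^2\psi(\kappa)+\kappa\|X\|_F^2 .$$

The law of large numbers holds uniformly in $\tau$, since the fourth moments are bounded and the square root above is $\|w\|_2$-Lipschitz in $\tau$. Whp, the comparison value is therefore at least

$$\sqrt N\min_\tau\Big(\sqrt{\tau^2\psi(\kappa)+\kappa\|X\|_F^2}-\tau\sqrt\delta-o(1)\Big)>2b\sqrt N .$$

Because $\psi(\kappa)>\delta$, the constant $b>0$ can be chosen to depend only on $\kappa$ and $\delta$.

Thus $\mathbb EF'\ge3b^2N$ for large $L$, uniformly over the triples. Lemma 6 gives $\mathbb P(F<b^2N)\le e^{-cN}$. A union bound over the $e^{o(N)}$ triples rules out (10) when $\omega$ is small. Theorem 1 is proved. ∎

### 3.4. Proof of Theorem 2

In this section all constants are absolute. Let $r=\lfloor L/32\rfloor$ and $k=\min(\lceil C_1s\rceil,N-r)$. We choose $C_1$ first and $C_0$ afterwards. Assumption A.2 makes $L$ large and ensures $\log N\le L/64$.

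**Lemma 7 (the low-rank part).** *With probability at least $1-2e^{-L/64}$, every $r$-sparse $x$ satisfies $\|\mathcal B(x)\|_*\ge\frac12\|x\|_1$.*

*Proof.* We adapt the argument used for expanders in [17]. Given an ordered list of $m\le r$ distinct pilots, let $\beta_i$ be the squared length of the projection of the $i$th onto the span of its predecessors. The inequality preceding (2) gives $\mathbb Ee^{L\beta_i/2}\le2^r$, conditionally on the predecessors. Hence

$$\mathbb P\Big(\sum_{i\le m}\beta_i>m/8\Big)\le2^{rm}e^{-Lm/16}\le e^{-Lm/32}.$$

There are at most $N^m$ lists of length $m$. With the stated probability, $\sum_{i\le m}\beta_i\le m/8$ for every list of every length $m\le r$.

Order the support of $x$ by decreasing magnitude, and apply Gram–Schmidt to its pilots to obtain vectors $q_i$. The matrix $Z=\sum_i\operatorname{sign}(x_i)q_iq_i^*$ satisfies

$$\|Z\|\le1,\qquad|\operatorname{tr}Z|\le L/32,\qquad\operatorname{sign}(x_i)\,a_i^*Za_i\ge1-2\beta_i .$$

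Summation by parts gives $\sum_i|x_i|\beta_i\le\|x\|_1/8$. Therefore $\langle Z,\mathcal B(x)\rangle\ge\|x\|_1/2$. ∎

For $|T|=r$, let $P$ project onto $\{a_j:j\in T\}^\perp$, which has dimension $d=L-r$. Define

$$\Pi_T(M)=PMP-\operatorname{tr}(PM)\,P/d .$$

This map annihilates $I$ and each $\phi_j$ with $j\in T$. It also satisfies $\|\Pi_T(M)\|_*\le2\|M\|_*$.

**Lemma 8 (the dictionary-sparse part).** *With probability at least $1-Ce^{-cL^2}$, the following hold for every $k$-sparse $y$.*

*(a) $\|\mathcal B(y)\|_*\le4\sqrt L\,\|y\|_2$.*

*(b) If $|T|=r$, $y_T=0$ and $\|y\|_\infty\le2^{10}\|y\|_2/\sqrt L$, then $\|\Pi_T\mathcal B(y)\|_*\ge c\sqrt L\,\|y\|_2$.*

*The constant in (b) does not depend on $C_1$.*

*Proof.* Fix a unit vector $y$, and in (b) condition on the pilots in $T$. For unit vectors $a,b$ we have $\|aa^*-bb^*\|_*\le2\|a-b\|_2$. Both nuclear norms are therefore $4$-Lipschitz functions of the remaining pilots. By concentration on a product of spheres [18], each deviates from its mean by $u\sqrt L$ with probability at most $2e^{-cu^2L^2}$.

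In (a), the mean is at most $\sqrt L\,(\mathbb E\|\mathcal B(y)\|_F^2)^{1/2}\le\sqrt L$. A union bound over $\frac12$-nets of all supports proves (a).

In (b), the matrices $\chi_j=\Pi_T(\phi_j)$ are independent and centered, with $\|\chi_j\|_F\le1$. By unitary invariance, $\mathbb E\chi_j^2=vP/d$, where $v=(1-1/d)\,\mathbb E\|Pa_j\|_2^4\in[\frac12,1]$.

Let $M=\sum_jy_j\chi_j$. Expanding, and using $|\operatorname{tr}(\chi_i\chi_j\chi_i\chi_j)|\le\operatorname{tr}(\chi_i^2\chi_j^2)$, we get

$$\mathbb E\operatorname{tr}M^2=v,\qquad\mathbb E\operatorname{tr}M^4\le\|y\|_4^4+3/d\le C/L .$$

Hölder's inequality gives $\mathbb E\|M\|_*\ge v^{3/2}(\mathbb E\operatorname{tr}M^4)^{-1/2}\ge c\sqrt L$.

Take a union bound over $T$, over the supports, and over a net of the admissible unit vectors with small constant mesh. Part (a) controls the approximation error. In both parts the number of events is at most $\exp(CC_1s\log(eN/s))$, which A.2 allows. ∎

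We now combine the two lemmas. Given $x\in\mathbb R^N$, write $x=x_T+y+z$, where $T$ indexes the $r$ largest entries in magnitude and $y$ holds the next $k$. Put $\Lambda=\|\mathcal B(x_T+y)\|_*$. Lemmas 7 and 8(a) give

$$\|x_T\|_1\le2\Lambda+8\sqrt L\,\|y\|_2 .$$

If $\|x_T\|_1\ge16\sqrt L\,\|y\|_2$, this yields $\|x_T\|_1\le4\Lambda$. Otherwise $\|y\|_\infty\le\|x_T\|_1/r\le2^{10}\|y\|_2/\sqrt L$. Since $\Pi_T$ removes $\mathcal B(x_T)$, Lemma 8(b) then yields $\sqrt L\,\|y\|_2\le C\Lambda$. In either case,

$$\|x_T\|_1+\sqrt L\,\|y\|_2\le C\Lambda .$$

Either $z=0$ or $k\ge C_1s$. Cutting $z$ into sorted blocks of size $k$ and applying Lemma 8(a) gives

$$\Lambda\le2\|\mathcal A(x)\|_*+4\sqrt{L/(C_1s)}\,\|x\|_1 .$$

As $s\ge L$, a large enough $C_1$ ensures that every $S$ with $|S|\le s$ satisfies

$$\|x_S\|_1\le\|x_T\|_1+\sqrt s\,\|y\|_2\le\tfrac14\|x\|_1+C\sqrt{s/L}\,\|\mathcal A(x)\|_* . \tag{11}$$

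Finally, take $x=\hat\gamma-\gamma$, and let $S$ index the $s$ largest entries of $\gamma$. Nonnegativity gives

$$\|x\|_1=\operatorname{tr}\mathcal A(x)+2\|x_-\|_1\le\|\mathcal A(x)\|_*+2\|x_S\|_1+2e_s(\gamma).$$

Substituting (11) proves (4). ∎

## 4. Numerical Values

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The first-order condition in D.1 parametrizes the threshold by $t\ge0$:

$$\frac N{L^2}=1+\frac{t\,\Phi(t)}{\varphi(t)},\qquad\frac{s_*}{L^2}=1-\frac{t\,(1-\Phi(t))}{\varphi(t)} .$$

The following values come from this formula, not from simulations.

| $t$ | 0.5 | 1 | 1.5 | 2 | 3 |
|---|---|---|---|---|---|
| $N/L^2$ | 1.98 | 4.48 | 11.8 | 37.2 | 677 |
| $s_*/L^2$ | 0.562 | 0.344 | 0.226 | 0.157 | 0.086 |

## 5. Conclusions

To first order, the covariance of random pilots of length $L$ identifies as many users as $L^2$ Gaussian measurements do under nonnegative $\ell_1$ minimization. The second logarithm in the earlier scaling law comes from low-rank spikes. These spoil the restricted isometry property, but they do not prevent identification or stable recovery in $\ell_1$.

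We have not determined the sharp constant for uniform recovery, or the threshold when $\log N$ is comparable to $L$. Theorem 2 extends the $\ell_1$ bound of [2], but not its $\ell_2$ bound. Our proofs also use unitary invariance, so pilots drawn from a finite alphabet need a further argument.
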